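# Selfish Offloading under Processor Sharing: Every Improvement Path Can Be Exponentially Long

Claude

*Autonomous unpublished manuscript*

***Abstract*—In fog computing, selfish users are expected to reach an equilibrium by repeatedly improving their offloading decisions. We study this process when each fog node shares its processor equally among its tasks. An equilibrium of this game can be computed by bipartite matching, and with equal workloads a short improvement path to an equilibrium always exists. We prove that with unequal workloads there may be no short path. We construct games with $N$ users in which, after one user joins a system at equilibrium, every improvement path to the new equilibrium has length $2^{\Omega(N)}$. This equilibrium is unique and differs from the old one in a constant number of decisions. Each user reaches at most two fog nodes, each node is reached by at most four users, and the number of distinct workloads is constant, while the processing powers span an exponential range. The bound also holds for joint moves that benefit every mover. With unrestricted workloads, we show that finding any equilibrium reachable from a given profile is PSPACE-hard. We obtain similar exponential bounds for jump local search for total completion time on related machines with eligibility constraints, and for single-item trades under gross substitutes valuations.**

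***Index Terms*—Computation offloading, convergence time, fog computing, potential games, processor sharing.**

## I. Introduction

### A. Background and Related Work

Fog nodes let Internet of Things devices run demanding tasks close to where the data is produced. Since the nodes have limited processing power, their users compete, and a common design lets each user revise its own decision until a Nash equilibrium (NE) is reached [1]–[3]. Shah-Mansouri and Wong [1] proposed such a game for nodes that use processor sharing. They proved that it has a weighted potential and that an $\epsilon$-NE is reached in $O(N/\epsilon)$ steps. For an exact NE, they described the convergence time as exponential in the number of users, but gave only an upper bound.

Convergence is often fast when each user selects a single resource. In singleton congestion games, all best response sequences have polynomial length [4]. If the costs are player-specific but depend only on the number of users of a resource, a polynomially long best response path to an NE exists from every profile [5]; see [6] for random update orders. This covers the game of [1] with equal workloads. In the offloading game of [3], an equilibrium can be restored in linear time after a user arrives. For load balancing with weighted jobs, exponentially long sequences arise under particular update orders [7].

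Processor sharing was studied as a scheduling game in [8], [9]. It is shown in [9] that the delay of a task equals its completion time under the shortest-first rule plus the delay that it causes to other tasks under that rule. The total completion time under that rule is minimized by an assignment problem [10], [11].

Instances in which *every* improvement path is exponentially long are known for local max-cut and for congestion games [12]–[14]. They are also known for best responses in symmetric network congestion games, where an NE can be computed efficiently [15]. In those congestion games, a strategy consists of several resources. Locally optimal allocations are PLS-hard to compute for submodular valuations [16]. We are not aware of a lower bound on all improvement paths for processor sharing or for gross substitutes valuations.

### B. Motivation and Contributions

These results suggest that a good update order should make the game of [1] converge quickly, particularly when a single new user disturbs an equilibrium. We show that no such order exists in general. Our contributions are as follows:

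- *Exponential lower bound*: In a family of games with a constant number of workloads and exponentially varying processing powers, one arrival forces $2^{\Omega(N)}$ moves under every update order (Theorem 1). The same holds if coalitions may move jointly whenever all their members gain (Theorem 2).
- *Scheduling and markets*: The bound for unilateral moves persists without communication costs, and hence for jump local search on related machines with eligibility constraints (Theorem 3). It also applies to single-item trades under gross substitutes valuations (Corollary 2).
- *Complexity of the outcome*: With unrestricted workloads, deciding where a given user can end up is PSPACE-complete, even if all improvement paths give the same answer (Theorem 4).

Our proofs turn users into the signals of an asynchronous circuit. Handshakes, sequencers, call elements and latches are standard in the design of such circuits [17], [18]. Geometrically decreasing weights and nearly indifferent players are familiar from local search [12], [14]. The new ingredients are a gate built from unequal workloads and a way to share a subcircuit although no signal can be copied.

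Section II presents the model, and Section III realizes circuits as games. Section IV proves the lower bounds, Section V proves PSPACE-completeness, and Section VI concludes.

## II. System Model

### A. Computation Offloading Game

We use the model of [1]. User $n$ has a task with workload $p_n>0$, the product of its size and its processing density. Fog node $s$ has processing power $f_s>0$. Each user computes locally, uses the cloud if it is connected to it, or selects one of the fog nodes to which it is connected.

Let $X_s$ be the set of users at node $s$. After division by its delay weight, the cost of user $n\in X_s$ is

$$
h_{n,s}+\frac1{f_s}\sum_{m\in X_s\setminus\{n\}}\min\{p_n,p_m\}.\tag{1}
$$

Here $h_{n,s}$ is $p_n/f_s$ plus the communication cost. Any value above $p_n/f_s$ can be obtained by choosing the data rate of the link. Local and cloud computing have constant costs, which we also denote by $h$. Maximizing the quality of experience in [1] is equivalent to minimizing this cost. Our instances have delay weight one, energy weight zero, and no cloud connections.

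**Definition 1 (Improvement Path).** *A move is a change of one user's decision that strictly reduces its cost. An improvement path is a sequence of moves. An NE is a profile without a move, and an $\epsilon$-NE is a profile in which no move gains more than $\epsilon$.*

### B. Centralized Computation of an Equilibrium

Let $s(n)$ denote the decision of user $n$. Each move reduces

$$
\Phi=\sum_n h_{n,s(n)}+\sum_s\frac1{f_s}\sum_{\{n,m\}\subseteq X_s}\min\{p_n,p_m\}\tag{2}
$$

by the gain of the mover. Hence all improvement paths are finite. The following consequence of [9]–[11] is included for comparison.

**Proposition 1.** *An NE can be computed in polynomial time.*

*Proof.* Give each fog node slots $j=1,\dots,N$, where user $n$ pays $h_{n,s}+(j-1)p_n/f_s$. Give each user a private slot for its cheapest constant option. The cheapest placement of a set $X_s$ fills the first slots in decreasing order of workload, and its cost is the contribution of $X_s$ to (2). A minimum-cost assignment of users to slots therefore minimizes $\Phi$ and is an NE. ■

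## III. Offloading Games as Circuits

### A. Signals and Cells

A *signal* is a user connected to two fog nodes, its *tail* and its *head*. We say that it starts at the tail and ends at the head. Its value is $0$ when it uses the tail and $1$ when it uses the head.

The *advantage* $g_x$ of signal $x$ is its cost at the tail minus its cost at the head. By (1), $g_x$ is an affine function of the other signals. A signal $x'$ that shares node $s$ with $x$ contributes

$$
\pm\frac{\min\{p_x,p_{x'}\}}{f_s}\,x'.\tag{3}
$$

The sign is positive if $s$ is the head of one signal and the tail of the other, and negative otherwise. The constant term can be chosen freely through $h$.

A *cell* is a small group of fog nodes. Its inputs end in it, its outputs start in it, and its internal signals do both. For each output and internal signal $x$, we list the part of $g_x$ that comes from the cell, with a chosen constant term. We also list the *rule* $x^*$, which equals $1$ if this expression is positive and $0$ if it is negative. Workloads appear in parentheses, processing powers are $1$ unless stated otherwise, and $0<\tau\le1/4$.

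*1) BUF:* Input $x$ and output $o$ share one node. Their workloads are arbitrary, and the power is $\min\{p_x,p_o\}$. We have $g_o=x-\frac12$ and $o^*=x$.

*2) OR and AND:* Inputs $x,x'$ and output $o$, all of workload $1$, share one node. We take $g_o=x+x'-\frac12$ for OR and $g_o=x+x'-\frac32$ for AND.

*3) GATE:* There are two nodes $U$ and $V$. Input $r\,(16)$ ends at $U$, and output $a\,(1)$ starts at $U$. Internal signal $b\,(16)$ goes from $U$ to $V$. Input $t\,(\tau)$ ends at $V$, and outputs $c\,(16)$ and $y\,(4)$ start at $V$. We have

$$
\begin{aligned}
g_a&=r-b-\tfrac12, & a^*&=r\wedge\neg b,\\
g_b&=16(r+c)+4y-a-\tau t-18, & b^*&=\operatorname{maj}(r,c,y),\\
g_c&=16b-4y+\tau t-6, & c^*&=b,\\
g_y&=4(b-c)+\tau(t-\tfrac12), & y^*&=\operatorname{maj}(t,b,\neg c),
\end{aligned}\tag{4}
$$

where maj denotes the majority. In particular, $y^*=t$ if $b=c$, and $y^*=b$ otherwise.

The GATE is where unequal workloads are exploited. When $r$ arrives at $U$, only the small task $a$ leaves, because $y$ keeps $b$ out of $V$. Since $y$ is nearly indifferent, the tiny task $t$ can dislodge it. Then $b$ leaves, $a$ returns, and $c$ is displaced. One arrival thus causes a round trip of $a$ and is still passed on through $c$.

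*4) FORK:* This is a GATE without $a$ and with two copies $V_v,b_v,c_v,t_v,y_v$, for $v\in\{0,1\}$. The formulas for $c_v$ and $y_v$ are those of (4), and

$$
g_{b_v}=16(r-b_{1-v}+c_v)+4y_v-\tau t_v-18.
$$

Therefore,

$$
b_v^*=1\iff r-b_{1-v}+c_v+y_v\ge2.\tag{5}
$$

*5) WAIT:* There are nodes $U$, of power $1/2$, and $V$. Input $r\,(1)$ ends at $U$, and internal signal $d\,(1)$ goes from $U$ to $V$. Input $t\,(\tau)$ ends at $V$, and output $e\,(1)$ starts at $V$. We have

$$
\begin{aligned}
g_d&=2(r-1)+e-\tau(t-\tfrac12), & d^*&=r\wedge(e\vee\neg t),\\
g_e&=d+\tau t-\tfrac12, & e^*&=d.
\end{aligned}\tag{6}
$$

*6) LATCH:* There are nodes $U,V_0,V_1$. For $v\in\{0,1\}$, internal signal $q_v\,(3)$ goes from $U$ to $V_v$, input $w_{1-v}\,(3)$ ends at $V_v$, and output $o_v\,(1)$ starts at $V_v$. We have

$$
\begin{aligned}
g_{q_v}&=1-3q_{1-v}-3w_{1-v}+o_v, & q_v^*&=\neg(q_{1-v}\vee w_{1-v}),\\
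g_{o_v}&=q_v+w_{1-v}-\tfrac12, & o_v^*&=q_v\vee w_{1-v}.
\end{aligned}\tag{7}
$$

### B. Realization of Circuits

A *circuit* is formed by identifying outputs of cells with inputs of other cells. Each output is used at most once, and an unused output ends at a private node. A signal is *excited* if its value differs from its rule. A *run* flips one excited signal at a time, and a state is *stable* if no signal is excited.

The advantage of an output also contains terms from its head. We make these harmless by scaling. To this end, we split each GATE, FORK and WAIT into a *weak part*, containing its terminals named $t$ or $y$, and a *strong part*, containing the rest. The other cells have only a strong part.

The *dependency graph* has the parts as vertices. Each connection gives an arc from the part containing the output to the part containing the input. There is also an arc from the strong part of each cell to its weak part.

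**Definition 2 (Admissible Circuit).** *A circuit is admissible if its dependency graph is acyclic and the connections between cells other than BUFs form a forest on those cells. A ranking assigns an integer $\rho$ to each part so that $\rho$ strictly decreases along arcs.*

Our final circuits have one unconnected input, the *newcomer*. This user has a single fog node. Its value is $0$ while it computes locally, and its rule is the constant $1$.

**Lemma 1.** *Every admissible circuit with a newcomer is realized by a game whose improvement paths from any circuit state are exactly the runs, and whose NEs are exactly the stable states. Each user has at most two fog nodes, and each node has at most four connected users. The game can be constructed in polynomial time.*

*Proof.* Choose a ranking, for example from a topological order, and give each part the strength $256^\rho$. In a cell with two parts, let $\tau$ be the ratio of the weak strength to the strong one. Divide the powers in each cell by the strength of its strong part, and multiply its constant terms by that strength.

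Multiplying all workloads and powers in a cell by a common factor leaves (3) unchanged. By the forest condition, these factors can be chosen so that each signal has the same workload at both ends. BUFs impose no condition.

In the unscaled cells, the listed advantage of an output has absolute value at least $1/4$, or $\tau/4$ for a weak output. The coefficients that an input receives at its head have total absolute value at most $32$, or $3\tau$ for a weak input. Now let a signal leave a part of strength $W$. Its listed advantage has absolute value at least $W/4$, whereas its head contributes at most $32W/256=W/8$. Hence its strict preference agrees with its rule in every state. Internal signals receive no additional terms.

Finally, set each user's local cost to twice its largest possible fog cost. No user then moves to local computing or uses it in an NE. The connectivity bounds follow from the list of cells, and all numbers have polynomially many bits. ■

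From now on, every connection passes through a BUF unless we call it *direct*.

## IV. Time to Reach an Equilibrium

### A. Handshakes

We write $x{\uparrow}$ and $x{\downarrow}$ for the two flips of $x$. A *module* is a circuit with an initial state and one or more *ports*. A port consists of a request input, which is flipped from outside, and an acknowledgment output. Two ports may share an acknowledgment. All signals are initially $0$ unless stated otherwise.

**Definition 3 (Responsive Module).** *A handshake at a port is the sequence $\mathrm{req}{\uparrow},\mathrm{ack}{\uparrow},\mathrm{req}{\downarrow},\mathrm{ack}{\downarrow}$. A run is orderly if its flips at the ports form nonoverlapping handshakes, of which the last may be incomplete. A module is responsive if, after every orderly run,*

1. *flipping any excited signal keeps the run orderly, and*
2. *some signal is excited whenever a flip of an acknowledgment is due.*

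A BUF is a responsive module. The arguments below are inductions on the length of a run: while an inner module is used in an orderly way, it produces only the acknowledgment that is due, and it cannot stop before doing so. We omit connecting BUFs from the lists of flips, since each of their flips is awaited before their input changes again.

**Lemma 2.** *Let a GATE start in the zero state, and let $t$ change only as the acknowledgment of handshakes requested by $a$. Suppose that $r$ rises, does not fall before $c{\uparrow}$, and does not rise again before $c{\downarrow}$. Then its flips up to $c{\downarrow}$ obey the order*

$$
\begin{gathered}
r{\uparrow}\prec a{\uparrow}\prec t{\uparrow}\prec y{\uparrow}\prec b{\uparrow}\prec a{\downarrow}\prec t{\downarrow}\prec y{\downarrow}\prec b{\downarrow}\prec c{\downarrow},\\
b{\uparrow}\prec c{\uparrow}\prec y{\downarrow},\qquad c{\uparrow}\prec r{\downarrow}\prec b{\downarrow}.
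\end{gathered}\tag{8}
$$

*No other flips occur, and each listed flip of $a,b,c,y$ is possible once its predecessors have occurred.*

*Proof.* We apply (4). Between $r{\uparrow}$ and $b{\uparrow}$, we have $a^*=1$, $y^*=t$, $b^*=y$ and $c^*=0$. This gives the first five flips.

Between $b{\uparrow}$ and $c{\uparrow}$, we have $a^*=0$ and $y^*=b^*=c^*=1$. Between $c{\uparrow}$ and $b{\downarrow}$, we have $a^*=0$, $c^*=1$, $y^*=t$ and $b^*=r\vee y$. Thus $y$ can fall exactly after $t{\downarrow}$ and $c{\uparrow}$, and $b$ can fall exactly after $y{\downarrow}$ and $r{\downarrow}$. Afterwards, all four rules equal $0$, and only $c$ is excited. ■

A *STEP* consists of a GATE and a WAIT. Output $c$ of the GATE feeds input $r$ of the WAIT, and $y$ directly feeds input $t$ of the WAIT. The input of the STEP is $r$ of the GATE, and its output is $e$. The pair $(a,t)$ of the GATE is attached to a port with its own acknowledgment, which the STEP *calls*.

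**Lemma 3.** *Suppose that the input $r$ of a STEP changes only when $r=e$. Suppose also that the called module is responsive and is not otherwise used between $r{\uparrow}$ and $e{\uparrow}$. Then the STEP, with port $(r,e)$, is responsive. It performs exactly one complete handshake at the called port between $r{\uparrow}$ and $e{\uparrow}$, and none at other times.*

*Proof.* By (8), $c$ rises while $y=1$. By (6), $d$ therefore becomes excited only after $y{\downarrow}$, when the called handshake is complete. Since $y$ then stays at $0$, the flips $d{\uparrow}$ and $e{\uparrow}$ follow. After $r{\downarrow}$, the only possible flips are $b{\downarrow},c{\downarrow},d{\downarrow},e{\downarrow}$, in this order. They restore the zero state. ■

A chain of STEPs, each feeding the next, consequently performs its calls one after another.

To call the same module twice, two GATEs must read one acknowledgment. We pass it through both of them. A *SHARE* consists of GATEs $G_1,G_2$, whose signals carry the corresponding index, and a WAIT $H$:

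- It is attached to two ports with a common acknowledgment. Outputs $a_1,a_2$ feed the two requests, and the acknowledgment feeds $t_1$.
- Output $y_1$ directly feeds $t_2$, and $y_2$ directly feeds input $t$ of $H$.
- The first new port is $(r_1,c_1)$.
- The request of the second new port is input $r$ of $H$. The output of $H$ feeds $r_2$, and the acknowledgment is $c_2$.

**Lemma 4.** *Attaching a SHARE to a responsive module gives a responsive module. Each handshake at a new port encloses exactly one handshake at the corresponding old port.*

*Proof.* We maintain the invariant that, between handshakes, all signals of the SHARE are $0$, except possibly $y_2$.

During a handshake at the first port, both $d$ and $e$ of $H$ stay at $0$. So do $r_2,a_2,b_2,c_2$, whatever the value of $y_2$. Lemma 2 applies to $G_1$ and restores the invariant.

During a handshake at the second port, $r_1=a_1=b_1=c_1=0$, so $y_1$ acts as a BUF for the acknowledgment. If $y_2=1$ initially, it is excited, and (6) prevents $d$ from rising until $y_2$ has fallen. Then $y_2$ stays at $0$ until after $a_2{\uparrow}$. Thus $d$ and $e$ rise, and $G_2$ starts in the zero state. While $e=1$, the rule of $d$ equals the request, regardless of $y_2$. Lemma 2 therefore applies to $G_2$ and restores the invariant.

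In both cases, the inner handshake lies within the outer one, so the inner module is used in an orderly way. ■

An OR cell in front of a request turns one port into two ports with a common acknowledgment. Followed by a SHARE, it *splits* a port into two ports with separate acknowledgments.

### B. Exponential Lower Bound

**Theorem 1.** *There is a constant $\Gamma$ such that, for every $k\ge1$, there are a game and a profile $\mathbf A^0$ with the following properties.*

1. *There are at most $\Gamma k$ users and $\Gamma$ distinct workloads, and all parameters have $O(k)$ bits. Each user has at most two fog nodes, and each node has at most four connected users.*
2. *In $\mathbf A^0$, one user computes locally, and the others form the unique NE of the game without that user.*
3. *The game has a unique NE, which differs from $\mathbf A^0$ in at most $\Gamma$ decisions.*
4. *Every improvement path from $\mathbf A^0$ to this NE has at least $2^k$ moves.*

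*Proof.* Let $D_0$ be a BUF. To obtain $D_i$, split the port of $D_{i-1}$ and call the two new ports from a chain of two STEPs. The input and output of this chain form the port of $D_i$. We call the added cells *level $i$*, counting each connecting BUF with the cell that feeds it. The newcomer is the request of $D_k$, and $\mathbf A^0$ is the zero state.

We first prove property 1. Direct connections form paths within single STEPs and SHAREs. Within a level, the strong parts can be ordered as follows: the first STEP, the second STEP, $H$, the two GATEs of the SHARE, and the OR. Each BUF is placed after the cell that feeds it. Arcs leaving weak parts are direct connections to other weak parts.

Number the strong parts, and separately the weak parts, of each level by integers $\rho_0\in\{0,\dots,R-1\}$ that decrease along arcs. Here $R$ is a constant, and the numbering is the same in all levels $i\ge1$. Give a strong part of level $i$ the rank $iR+\rho_0$, and a weak part the rank $(i-2)R+\rho_0$. The only arcs between levels lead from a strong part of level $i$ to a strong part of level $i-1$, and from a strong part of level $i-1$ to a weak part of level $i$. Both decrease the rank, so Lemma 1 applies.

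With $\kappa=256^R$, all interior levels are copies of one another with the same workloads, and the costs in level $i$ are proportional to $\kappa^i$. This gives property 1.

We next prove property 4. By Lemmas 3 and 4, each $D_i$ is responsive, and exactly two handshakes of $D_{i-1}$ are completed between the rise of its request and the rise of its acknowledgment. A run from $\mathbf A^0$ cannot become stable before the acknowledgment of $D_k$ rises. By then, $D_0$ has completed $2^k$ handshakes.

For properties 2 and 3, we show by induction that, in a stable state of $D_i$, the request determines all signals and equals the acknowledgment. This is clear for $D_0$. In a stable state, each GATE has $c=b$ and $y=t$. By the induction hypothesis, the SHARE of level $i$ has $y_1=y_2=a_1\vee a_2$. If $a_j=1$, then $r_j=y_j=1$ and hence $b_j=1$, which contradicts the rule of $a_j$. Thus $a_j=y_j=0$ for both $j$.

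A stable GATE with $a=y=0$ has $b=c=r$, and a stable WAIT with $t=0$ has $d=e=r$. Hence the acknowledgment at each port of the SHARE equals its request. The same argument now gives $a=y=0$ and $e=r$ in each STEP, which completes the induction. It also shows that only the two STEPs of level $k$ and their connections can carry nonzero signals. Taking the request of $D_k$ to be $0$ and $1$ gives properties 2 and 3. ■

The following corollary shows that the factor $1/\epsilon$ in the bound of [1] cannot be replaced by a polylogarithmic one, whatever the update order.

**Corollary 1.** *There is a constant $\delta>0$ such that, for all small $\epsilon>0$, some game with $O(\log(1/\epsilon))$ users and costs in $[0,1]$ has a profile from which every improvement path needs at least $\epsilon^{-\delta}$ moves to reach an $\epsilon$-NE.*

*Proof.* In Theorem 1, all costs are $O(\kappa^k)$, and every move from a circuit state gains $\Omega(1)$. Scale the costs into $[0,1]$ and take the largest $k$ for which these gains exceed $\epsilon$. Then $2^k=\Omega(\epsilon^{-1/\log_2\kappa})$. ■

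**Corollary 2.** *For every $k$, there is a market with $O(k)$ items and agents with gross substitutes valuations, each valuing at most four items, with the following property. From some allocation, every sequence of welfare-increasing single-item transfers needs at least $2^k$ transfers to reach an allocation that admits no such transfer.*

*Proof.* Let the nodes of Theorem 1 be the agents and its users the items. Agent $s$ values a bundle by a maximum-weight matching of its connected items to four slots. Item $n$ has weight $Z-h_{n,s}-(j-1)p_n/f_s$ in slot $j$. Such assignment valuations satisfy gross substitutes [19].

For large $Z$, a transfer to an unconnected agent reduces welfare, and otherwise the welfare is $ZN-\Phi$, as in Proposition 1. The improving transfers are therefore exactly the moves. We start just after the newcomer has offloaded, so all $2^k$ handshakes of $D_0$ remain to be performed. ■

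### C. Joint Moves

A *joint move* changes the decisions of any set of users so that each of them has a strictly lower cost afterwards.

**Theorem 2.** *In the games of Theorem 1, every sequence of joint moves from $\mathbf A^0$ to the NE has length at least $2^k$.*

*Proof.* Consider a joint move from a state reachable by a run. We show that its flips can be ordered into a run. This suffices, since the output of $D_0$ must flip at least $2^k$ times.

Primes denote values after the joint move. A mover compares its old cost at the node it leaves with its new cost at the node it enters. The bounds in Lemma 1 hold for all values of the signals. Hence a rising output is excited in the old state, and a falling output has rule $0$ in the new state. For internal signals, we obtain

$$
\begin{aligned}
b{\uparrow}&:\ \operatorname{maj}(r,c',y')=1, &\quad b{\downarrow}&:\ \operatorname{maj}(r',c,y)=0,\\
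d{\uparrow}&:\ r\wedge(e'\vee\neg t')=1, &\quad d{\downarrow}&:\ r'\wedge(e\vee\neg t)=0.
\end{aligned}\tag{9}
$$

We perform the flips in four phases, treating the newcomer as an output.

*Phase 1:* Flip the rising outputs, beginning with those named $y$. The rules of outputs are nondecreasing in the other outputs, except for the dependence of $y$ on $c$. Each is therefore still excited when it flips.

*Phase 2:* Flip the rising signals $b$. Every output now has the larger of its old and new values, so these signals are excited by (9).

*Phase 3:* Flip the falling signals in decreasing rank of the part in which they start, with internal signals before outputs. A falling output then sees the new values of all arguments of its rule, so it is excited.

By the proofs of Lemmas 3 and 4, $d=1$ implies $e=1$ or $t=0$ in a reachable state. A falling $d$ therefore has $r'=0$ and is excited.

Consider a falling $b$. If $c=1$, then (9) gives $r'=y=0$. By (8), $y$ was not excited, so it is still $0$ and $b$ is excited. If $c=0$, then (8) gives $r=y=1$, and (9) says that $r$ has fallen in the run constructed so far. However, $r$ can fall only after the BUF fed by $c$ has risen. That BUF was not excited in the old state, so this case is impossible.

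*Phase 4:* Flip the rising signals $d$. Input $r$ of a WAIT cannot fall while $d=0$, so it is still $1$. The other arguments have their new values, and $d$ is excited by (9). ■

### D. Games without Communication Costs

If $h_{n,s}=p_n/f_s$ and all tasks are on fog nodes, then (2) is the total completion time under the shortest-first rule. Improvement paths are then the executions of *jump local search*, which reassigns one job whenever this reduces the objective.

**Theorem 3.** *For every $k$, there is a game with $O(k)$ users, each restricted to one or two fog nodes, and with $h_{n,s}=p_n/f_s$, in which every improvement path from some profile to an NE has at least $2^k$ moves. The same bound holds for jump local search for total completion time on related machines with eligibility constraints.*

*Proof.* We replace the communication costs by *fixed tasks*, which have only one available node.

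In the circuit of Theorem 1, use three BUFs in series on each connection between levels. This changes only the constants $R$ and $\kappa$. The middle BUFs separate the users into groups $0,\dots,k$. The two signals at a middle BUF have arbitrary workloads. We choose $1$ for the one in group $i-1$ and $4\kappa^2$ for the one in group $i$.

Up to scaling costs by powers of $\kappa$, only finitely many types of nodes occur, independently of $k$. All preferences are strict. We can thus perturb the workloads slightly, in the same way in all levels, so that preferences are unchanged and users sharing a node have distinct workloads. We take these workloads to be squares of rational numbers.

For user $n$ in group $i$, let $\psi_n=\kappa^i\sqrt{p_n}$. At each node, join the origin and the points $(p_n,\psi_n)$ of its users in increasing order of workload. The resulting slopes are positive and strictly decreasing. Within a group, this follows from the concavity of the square root. At a middle BUF, the slopes before perturbation are $\kappa^{i-1}$ and $\kappa^{i-1}(2\kappa^2-1)/(4\kappa^2-1)$.

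For a large constant $M$, we add fixed tasks with workloads $\xi_1,\xi_2,\dots$ to node $s$ such that

$$
\frac1{f_s}\Big(p_n+\sum_l\min\{p_n,\xi_l\}\Big)=h_{n,s}+M\psi_n\tag{10}
$$

for each original user $n$ of $s$, where $h$ denotes the original constants. The term $M\psi_n$ is the same at both nodes of $n$, so (10) preserves its preferences.

To find these tasks, index the users of $s$ so that $0=p_0<p_1<\dots<p_m$. Set $\phi_0=0$ and

$$
\phi_j=f_s(h_{j,s}+M\psi_j)-p_j,\qquad \sigma_j=\frac{\phi_j-\phi_{j-1}}{p_j-p_{j-1}}.
$$

For large $M$, we have $\sigma_j\ge\sigma_{j+1}+2$ and $\sigma_m\ge0$. There is then a nonincreasing integer-valued step function $\nu\ge0$ whose mean on $(p_{j-1},p_j]$ is $\sigma_j$: on that interval, use $\lceil\sigma_j\rceil$ followed by $\lfloor\sigma_j\rfloor$. Choose the fixed tasks so that exactly $\nu(z)$ of them have workload at least $z$. Then

$$
\sum_l\min\{p_j,\xi_l\}=\int_0^{p_j}\nu(z)\,dz=\phi_j,
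$$

which is (10).

Since there are finitely many node types, one $M$ works for all $k$, and each node receives $O(1)$ fixed tasks. We start with the newcomer at its fog node and all other signals at $0$. ■

## V. Complexity of the Reached Equilibrium

Proposition 1 finds some NE. We now show that finding one that the users can reach is much harder.

**Theorem 4.** *Given a game, a profile, a user $n$ and a node $s$, it is PSPACE-complete to decide whether some improvement path from the profile ends in an NE with $n$ at $s$. Hardness holds even if each user has at most two fog nodes, each node has at most four connected users, the profile consists of an NE and one newcomer, and all paths give the same answer. In particular, computing any reachable NE is PSPACE-hard.*

*Proof.* A path can be guessed while storing only the current profile, so the problem is in PSPACE by Savitch's theorem.

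For hardness, we are given a NAND circuit for a map $F:\{0,1\}^m\to\{0,1\}^m$, a vector $\mathbf x$, and $k$ in unary. Deciding the first bit of the iterate $F^{2^k}(\mathbf x)$ is PSPACE-hard, since $F$ can be one step of a space-bounded Turing machine whose halting configurations are fixed. We construct a responsive module that applies $F$ to a stored vector once per handshake.

*1) Variables:* Each Boolean variable has a LATCH, a FORK and an AND. For $v\in\{0,1\}$, output $o_v$ feeds $t_v$, and $y_v$ feeds an input of the AND. We call this sequence of signals *line $v$*. The variable *stores* $v$ if $q_v$ and line $v$ are $1$, while $q_{1-v}$ and line $1-v$ are $0$. The two write ports have requests $w_0,w_1$, and their common acknowledgment is the output of the AND.

Assume for now that $y_v^*=t_v$ at all times, and let $w_v$ rise. If the variable stores $v$, then line $1-v$ rises by (7). Otherwise, $q_{1-v}$ falls, $q_v$ rises, and line $v$ rises, while $w_v$ holds line $1-v$ at $1$. In both cases, the acknowledgment rises next. After $w_v{\downarrow}$, line $1-v$ falls, followed by the acknowledgment. The variable now stores $v$.

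The write ports are therefore responsive. By Lemma 4, we can separate their acknowledgments and split them as often as needed. Each assignment of a constant to a variable is then performed by a STEP that calls its own port.

*2) Tests:* The FORK of a variable $x$ provides one test of $x$. For each $v$, output $c_v$ feeds a chain of STEPs that performs a list of assignments. We require this list to contain $x:=1-v$ and no other assignment to $x$. An OR joins the ends of the two chains. The port of the test consists of input $r$ of the FORK and the output of this OR.

While the test is idle, (5) keeps $b_0=b_1=0$ regardless of the lines. Let $r$ rise while $x$ stores $v$. Only $b_v$ is excited, and $c_v$ rises after it. By (5), $b_v$ then stays at $1$ while $r=1$, and $b_{1-v}$ stays at $0$. Chain $v$ performs its assignments, after which $x$ stores $1-v$ and the acknowledgment rises. When $r$ falls, we have $y_v=0$. Hence $b_v$, $c_v$, the chain and the acknowledgment fall in turn.

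Throughout, $b_v\ne c_v$ only when no assignment is in progress and $b_v=t_v$. By (4), the assumption $y_v^*=t_v$ thus holds at every step of the run.

*3) The program:* We may assume that the outputs of $F$ are distinct NAND gates without successors. We use one variable for each input bit and each gate. A chain of STEPs makes the following calls, one at a time.

It first sets all gate variables to $0$. It then tests every variable once, taking the input bits first and the gates in topological order. If the tested value is $0$, the test sets all successor gates to $1$. The test of an output gate also writes the tested value into the corresponding input bit. Each test includes its required assignment to the tested variable.

When a gate is tested, it stores $1$ exactly if one of its inputs was $0$. One handshake therefore replaces the stored vector by its image under $F$.

*4) The game:* Use this module as $D_0$ in the construction of $D_k$. Initially, the input variables store $\mathbf x$, the gate variables store $0$, and all other signals are $0$. Only the newcomer is excited.

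Direct connections again occur only within STEPs and SHAREs. To order the dependency graph, first take the strong parts in the direction of the requests: the levels from $k$ down to $1$, the program chain, the tests, the cells that split the write ports, and the LATCHes. Next take the weak parts of the FORKs, followed by the ANDs. Finally, take the remaining weak parts along their direct connections. Each BUF follows the part that feeds it. All arcs respect this order, so the circuit is admissible, and Lemma 1 gives the game in polynomial time.

Every run to a stable state performs exactly $2^k$ handshakes of $D_0$. Hence signal $q_1$ of the first input variable ends at its head exactly when the first bit of $F^{2^k}(\mathbf x)$ is $1$. ■

## VI. Conclusion

We studied how selfish users reach an equilibrium on processor-sharing fog nodes. Although an equilibrium can be found by matching, one arrival can force exponentially many moves under every update order, and predicting the outcome is PSPACE-complete. An exact mechanism with a polynomial worst-case guarantee must therefore do more than schedule improving moves.

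Our instances are worst-case constructions with exponentially varying processing powers, and they do not describe typical systems. It remains open whether two distinct workloads suffice for the lower bound, and whether it holds when all fog nodes have the same processing power.
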